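# Reducing the Variance of Preconditioned Log-Determinants Is as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Gaussian processes are trained at scale by estimating a log-determinant and its derivatives from a preconditioner and \(\ell\) random probe vectors. Known optimality results for this approach concern algorithms confined to matrix-vector products, although an implementation can read every entry of the kernel matrix. We prove that, in exact real arithmetic and in the worst case, reading the entries does not help. Any randomized algorithm that matches the accuracy of \(\ell\) probes needs, up to a constant, as many multiplications as the border rank of multiplying an \(n\times n\) by an \(n\times\ell\) matrix. Preconditioned stochastic trace estimation therefore has the optimal running-time exponent for every \(\ell\le n\). In particular, approximating a determinant within a constant factor has the matrix multiplication exponent \(\omega\), even when a preconditioner makes linear solves nearly quadratic. For the gradient, the bound holds with \(\ell\sqrt\kappa\) in place of \(\ell\), where \(\kappa\) is the preconditioned condition number. The proofs rest on a lifting theorem, which forces cheap arithmetic algorithms to behave like matrix-vector algorithms.

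## 1 Introduction

Selecting the hyperparameters of a Gaussian process (GP) requires a linear solve with the \(n\times n\) kernel matrix, its log-determinant, and their derivatives. Scalable implementations combine Krylov methods with stochastic trace estimation [1–3]. Wenger et al. [4] showed that one preconditioner serves both. It lowers the number of iterations, and it shrinks the residual whose trace must be sampled. What remains is the Monte Carlo factor \(\ell^{-1/2}\), paid for by multiplying the kernel matrix with \(\ell\) vectors.

Is this remaining cost a property of the estimator or of the problem? Query lower bounds [5–9] cannot decide, because they deny the algorithm access to the matrix. With that access one can compute a trace or a Frobenius norm exactly in quadratic time. One can also apply fast transforms, which have led to polynomially faster kernel solvers [10]. It is thus conceivable that a good preconditioner makes the determinant as cheap as a solve. We show that in exact real arithmetic this happens only if \(\omega=2\).

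**Contribution** We determine the arithmetic complexity of preconditioned log-determinant estimation in terms of rectangular matrix multiplication (Table 1).

- We prove a lifting theorem from matrix-vector products to arbitrary algebraic algorithms (Theorem 1).
- We deduce that the preconditioned estimator has the optimal exponent, however accurate the preconditioner is (Theorem 2 and Corollary 2).
- For the backward pass, we show that the numbers of probes and of conjugate gradient (CG) iterations multiply in the lower bound (Theorem 3).
- We show that the cost persists when only a near-optimal hyperparameter is requested (Theorem 4).

*Table 1: Costs up to constant factors. \(\mathsf R(n,q)\) is the border rank of multiplying an \(n\times n\) matrix with \(q\) vectors.*

| Quantity | Error | Matrix-vector products used by iterative methods | Lower bound on multiplications |
|---|---|---|---|
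| \(\log\det(P^{-1}K)\), quality \(g\) | \(g\sqrt{n/\ell}\) | \(\ell\log n\) | \(\mathsf R(n,\ell)\) |
| \(\operatorname{tr}(K^{-1})\) | \(\lVert K^{-1}\rVert_F/\sqrt\ell\) | \(\ell\sqrt\kappa\log n\) | \(\mathsf R(n,\lfloor\ell\sqrt\kappa\rfloor)\) |
| \(y^\top K^{-1}y\) | factor 2 | \(\sqrt\kappa\) | \(\mathsf R(n,\lfloor\sqrt\kappa\rfloor)\) |

## 2 Background

**Hyperparameter Optimization** Let \(K\succ0\) be the kernel matrix, including observation noise, and let \(y\in\mathbb R^n\) be the labels. Up to a constant, the log-marginal likelihood is
\[
\mathcal L(K)=-\tfrac12\big(y^\top K^{-1}y+\log\det K\big).
\]
Its derivative contains \(\operatorname{tr}(K^{-1}\partial K/\partial\theta)\), which equals \(\operatorname{tr}(K^{-1})\) when \(\theta\) is the noise variance. The kernel is arbitrary and is seen through its values, so \(K\) can be any positive definite matrix.

**Preconditioning** Let \(P=LL^\top\) with \(L\) lower triangular, and put \(M=L^{-1}KL^{-\top}\). The preconditioner has *quality* \(g\) if \(\|M-I\|_2\le g\). The *preconditioned condition number* is that of \(M\). In the decomposition
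\[
\log\det K=\log\det P+\log\det M
\]
used in [3, 4], the first term is read off the diagonal of \(L\). The task is to estimate the second. Every algorithm below receives all entries of \(K\), \(L\) and \(L^{-1}\).

**Model of Computation** We use algebraic computation trees [11]. Such a finite tree applies \(+,-,\times,\div,\sqrt{\ }\) to inputs, real constants and earlier results, and branches on signs. Its *cost* is the largest number of multiplications, divisions and square roots on a path. Additions, multiplications by constants and sign tests are free. We assume that sign tests guard against undefined operations.

An *algorithm of cost \(s\)* is a random tree of cost at most \(s\), with jointly measurable output. It must succeed with probability at least \(2/3\) on every input that satisfies the stated promise. This covers real-RAM algorithms with these operations whose running time is bounded in terms of \(n\), the accuracy and the promise. The cost may not depend on the condition number of \(K\) itself. We discuss this restriction in Section 4.

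**Matrix Multiplication** The border rank of a trilinear form is the least \(R\) such that it is a limit of sums of \(R\) rank-one forms over \(\mathbb C\). Let \(\mathsf R(n,q)\) be the border rank of the product of an \(n\times n\) and an \(n\times q\) matrix, with \(\mathsf R(n,0)=0\). Let \(\omega(\beta)\) be the exponent of the arithmetic cost of this product for \(q=\lceil n^\beta\rceil\), and let \(\omega=\omega(1)\). We use two standard facts [12, Ch. 15]: border rank is subadditive, and
\[
\mathsf R(n,\lceil n^\beta\rceil)\ge n^{\omega(\beta)}\ge n^2. \tag{1}
\]
Throughout, \(c,C>0\) denote absolute constants, and \(n\) exceeds an absolute constant.

## 3 Lower Bounds for Preconditioned Hyperparameter Optimization

Our strategy is to hide a matrix \(W\) behind a cancellation. The preconditioner lets an algorithm apply \(W\) to a vector in quadratic time, but extracting more requires a matrix product to be evaluated exactly. All proofs are in the supplementary material.

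### 3.1 From Arithmetic to Matrix-Vector Products

Let \(m=\lfloor n/5\rfloor\) and \(1\le d\le m\), and write \(\mathbb S^d\) for the real symmetric \(d\times d\) matrices. For \(\eta>0\), consider
\[
L=\begin{pmatrix}I&0\\ B&\eta I\end{pmatrix},\qquad
M=\begin{pmatrix}A&D^\top\\ D&W\end{pmatrix},\qquad K=LML^\top, \tag{2}
\]
where \(W\in\mathbb S^d\), \(A\in\mathbb S^{n-d}\) and \(B,D\in\mathbb R^{d\times(n-d)}\). Thus \(P\) has the shape of a partial Cholesky factorization plus a diagonal. We call \(\xi=(A,B,D)\) the *mask*. It will be drawn from a small neighborhood of \(\xi_0=(I,0,0)\).

**Definition 1** (Query Partition)
A *query partition of rank at most \(r\)* is a measurable partition of almost all of \(\mathbb S^d\) into *fibers* with the following properties.

1. Each fiber has the form \(\{W'\in\mathbb S^d:W'U=WU\}\), where \(U\) has at most \(r\) orthonormal columns.
2. If \(W\) has density \(p\), its conditional law given its fiber has density proportional to \(p\) with respect to Lebesgue measure on the fiber.

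The first property says that only \(r\) matrix-vector products are revealed. The second says that the choice of \(U\) leaks nothing further. Both hold for \(r\) adaptive queries.

Let \(r(s)\) be the largest integer \(r\le d\) with \(\mathsf R(m,r)\le12s\).

**Theorem 1** (Lifting)
*Consider a tree of cost at most \(s\) whose leaves are labeled \(0\) or \(1\). For each \((\xi,W)\), its output on (2) is constant for all sufficiently small \(\eta>0\). For almost every mask with \(A\succ0\), this limiting output is constant on the fibers of a query partition of rank at most \(r(s)\).*

The tree need not be linear, smooth, stable or of low degree. The proof has three steps. As \(\eta\to0\), the tree sees only leading coefficients. If a combination of these had a gradient of high rank, its cubic Taylor term would multiply matrices. Finally, gradients of low rank force flat fibers, and a complex-analytic argument shows that volume is not distorted along them.

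### 3.2 Log-Marginal Likelihood

For quality \(g\le1/2\) we have \(\|\log M\|_F\le2g\sqrt n\). The preconditioned estimator with \(\ell\) probes therefore has error \(O(g\sqrt{n/\ell})\).

**Theorem 2** (Lower Bound for the log-Determinant)
*Let \(0<g\le1/2\) and \(1\le\ell\le n\). Any algorithm that estimates \(\log\det M\) within \(g\sqrt{n/\ell}\) on all inputs of quality \(g\) has cost at least \(c\,\mathsf R(n,\ell)\).*

**Corollary 1** (Constant-Factor Determinants)
*Let \(0<g\le1/2\) and \(0<\varepsilon\le g\sqrt n\). On inputs of quality \(g\), estimating \(\log\det M\) within \(\varepsilon\), or \(\det K\) within a factor \(e^\varepsilon\), has cost at least*
\[
c\,n^\omega\min\{1,g^2/\varepsilon^2\}.
\]

For example, take \(g=1/\log n\). The preconditioned condition number then tends to one, and an accurate solve takes \(\tilde O(n^2)\) operations. Yet the marginal likelihood within one nat costs \(n^{\omega-o(1)}\), the exponent of factorizing \(K\) from scratch.

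### 3.3 Derivative of the Log-Marginal Likelihood

The backward pass of [4] runs about \(\sqrt\kappa\) CG iterations for each probe. Both factors appear in the lower bound.

**Theorem 3** (Lower Bound for the Derivative)
*Let \(\ell\ge1\), \(\kappa\ge C\) and \(\ell\sqrt\kappa\le n/C\). On inputs with preconditioned condition number at most \(\kappa\):*

*(a) estimating \(\operatorname{tr}(K^{-1})\) within \(\|K^{-1}\|_F/\sqrt\ell\) has cost at least \(c\,\mathsf R(n,\lfloor\ell\sqrt\kappa\rfloor)\);*

*(b) estimating \(y^\top K^{-1}y\) within a factor \(2\), given \(y\), has cost at least \(c\,\mathsf R(n,\lfloor\sqrt\kappa\rfloor)\).*

Part (b) also applies to solving \(Ku=y\) with relative error \(1/2\) in the \(K\)-norm, since \(y^\top u\) is then such an estimate.

An optimizer might try to locate the maximum without evaluating the objective or its gradient accurately. This does not avoid the cost, even for the noise variance alone.

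**Theorem 4** (Lower Bound for Optimization)
*Let \(1\le\ell\le n\). Suppose an algorithm receives an input of quality \(1/2\), labels \(y\) and a number \(0<\bar\theta\le4\lambda_{\min}(K)\). If it returns \(\hat\theta\in[0,\bar\theta]\) with*
\[
\mathcal L(K+\hat\theta I)\ge\max_{0\le\theta\le\bar\theta}\mathcal L(K+\theta I)-1/\ell,
\]
*then its cost is at least \(c\,\mathsf R(n,\ell)-Cn^2\log n\).*

The condition on \(\bar\theta\) keeps the preconditioned condition number bounded on the whole interval.

### 3.4 Algorithms

Theorem 2 is matched by the estimator of [4] with its probes processed as one block. We replace Lanczos quadrature by a Taylor polynomial, so that only operations of the model occur.

**Algorithm 1: Preconditioned log-Determinant**

1. Draw \(Z\in\{\pm1\}^{n\times96\ell}\) uniformly. Set \(Y\leftarrow Z\) and \(\tau\leftarrow0\).
2. For \(j=1,\dots,\lceil\log_2(4n)\rceil\), set
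\[
Y\leftarrow L^{-1}(K(L^{-\top}Y))-Y,\qquad \tau\leftarrow\tau+\frac{(-1)^{j+1}}{96\ell j}\operatorname{tr}(Z^\top Y).
\]
3. Return \(\tau\).

**Computational Complexity** The work is dominated by \(O(\log n)\) products of an \(n\times n\) with an \(n\times\ell\) matrix. This gives the exact exponent.

**Corollary 2** (Optimal Exponent)
*Let \(\beta\in[0,1]\), \(\ell=\lceil n^\beta\rceil\) and \(g=g(n)\in(0,1/2]\). The least number of operations needed to estimate \(\log\det M\) within \(g\sqrt{n/\ell}\) on all inputs of quality \(g\) is \(n^{\omega(\beta)+o(1)}\).*

In Theorem 3, the number of vectors matches that used by CG up to a logarithm. A gap remains for large \(\kappa\), because CG forms its products in successive rounds, while the lower bound charges for a single batch.

### 3.5 Related Work

Preconditioned log-determinant estimators are studied in [3, 4] and, more recently, by Cortinovis and Toni [13]. Query lower bounds are known for traces [5, 6], traces of inverses [8, 9] and linear systems [7, 9]. Our use of Wishart matrices, whose Schur complement is again Wishart after adaptive queries, follows Braverman et al. [7] and Chewi et al. [8]. The new step is to make such arguments apply to algorithms that see the whole input.

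Baur and Strassen [14] showed that the exact determinant is as hard as matrix multiplication. Related results cover other exact problems [15] and polynomials vanishing on low-rank matrices [16]. Our problem is approximate, and its input includes a preconditioner that already reveals the near-null space. Musco et al. [17] reduce triangle detection to spectral sums, including the determinant, at inverse-polynomial relative accuracy. Their reduction works in finite precision, which ours does not. It does not reach constant-factor approximation or give a matching trade-off between time and accuracy.

Lemma S1 is a standard argument in the style of [14, 18]. The flatness of the level sets of a degenerate gradient map is classical [19]. The absence of volume distortion for polynomials goes back to the quasi-translations of Gordan and Noether [20]. We prove the versions we need. To our knowledge, these ideas have not been used before to connect query and arithmetic complexity.

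## 4 Conclusion

For a general kernel matrix and a general factored preconditioner, the variance reduction obtained from \(\ell\) probes has the same arithmetic exponent as multiplication with \(\ell\) vectors. An improved exponent for either task is one for the other.

The result has two limitations. First, the hard matrices become arbitrarily ill-conditioned *before* preconditioning. We therefore prove nothing about bit complexity, or about algorithms whose operation count grows with the condition number of \(K\). Some such restriction is unavoidable for computation trees: on bounded, well-conditioned inputs, a tree can read finitely many digits of each entry and look up the answer.

Second, the hard preconditioners are dense and are supplied through \(L\) and \(L^{-1}\). Sparse preconditioners, those of small rank, an explicit \(P^{-1}\), and low-dimensional inputs carry extra structure, and our bounds do not exclude gains from it.

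# Supplementary Material

## S1 Mathematical Background

### S1.1 Wishart Matrices

For real \(\nu\ge d\), the law \(\mathrm{Wis}_d(\nu)\) has density proportional to \(\det(V)^{(\nu-d-1)/2}e^{-\operatorname{tr}V/2}\) on \(V\succ0\). For integer \(\nu\), it is the law of \(\Gamma\Gamma^\top\) with \(\Gamma\in\mathbb R^{d\times\nu}\) standard Gaussian. Put \(a=\nu-d\).

**(W1)** [21] The determinant is distributed as a product of independent variables \(\chi^2_{\nu-i}\), \(0\le i<d\). For \(j\ge2\), we have \(\operatorname{Var}\log\chi_j^2\in[2/j,4/j]\). Also, \(1/(V^{-1})_{dd}\sim\chi^2_{a+1}\).

**(W2)** [22, 23] With probability at least \(1-2e^{-d/2}\), all singular values of \(\Gamma\) lie within \(2\sqrt d\) of \(\sqrt\nu\). Moreover, \(\mathbb E\|\Gamma\|_2\le2\sqrt\nu\), and \(\mathbb E\|\Gamma^\dagger\|_2\le e\sqrt\nu/a\) for \(d,a\ge2\).

**(W3)** [24] For \(a>3\),
\[
\mathbb E\operatorname{tr}V^{-1}=\frac d{a-1},\quad
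\operatorname{Var}\operatorname{tr}V^{-1}=\frac{2d(\nu-1)}{a(a-1)^2(a-3)},\quad
\mathbb E\|V^{-1}\|_F^2=\frac{d(\nu-1)}{a(a-1)(a-3)}.
\]

### S1.2 Cubic Terms of a Computation

**Lemma S1**
*Suppose a power series in three groups of variables is computed from affine functions by linear operations and at most \(s\) multiplications, divisions and square roots. Assume divisors and radicands have nonzero constant terms. Then its trilinear part has rank at most \(12s\).*

*Proof.* Write each division as a reciprocal followed by a product. To each product associate the product of the linear parts of its two arguments. To each reciprocal or root associate the square of the linear part of its argument. Let \(\mathcal I\) be the homogeneous ideal generated by these at most \(2s\) quadratics and all monomials of degree four.

By induction, every computed series is congruent to its affine part modulo \(\mathcal I\). Its cubic part therefore lies in \(\mathcal I\), and so is a sum of at most \(2s\) products of three linear forms. The trilinear part of each such product is a sum of six rank-one forms. ∎

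## S2 Proof of the Lifting Theorem

### S2.1 The Limiting Computation

Write \(x=(\xi,W)\). The entries of \(K,L,L^{-1}\) are polynomials in \(x,\eta,\eta^{-1}\). For fixed \(x\), induction shows that each computed value is a convergent Laurent series in \(\lambda=\eta^{2^{-s}}\). Its sign is eventually constant, so the path stabilizes as \(\eta\downarrow0\). This proves the first assertion of Theorem 1.

List the nonzero values on the limiting path, including inputs and constants, in order of computation as
\[
v_j(x,\eta)=\eta^{q_j}\big(f_j(x)+o(1)\big),\qquad f_j(x)\ne0.
\]
The *type* of \(x\) records the path, which values are zero, the orders \(q_j\) and the signs of the \(f_j\). It determines the limiting output, and it determines an open orthant containing \(f=(f_j)\). Call a function of \((x,\phi)\) *admissible* if it is a polynomial in \(x\) with coefficients analytic in \(\phi\) on this orthant.

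**Lemma S2**

*(a) Countably many connected open sets, called cells, cover almost every \(x\) and have the following properties. The type is constant on each cell. For each point \(x^0\) of a cell, \(\eta^{-q_j}v_j\) extends holomorphically in \((x,\lambda)\) to a neighborhood of \((x^0,0)\).*

*(b) For each type there are admissible functions \(p_j\) and a set \(\mathcal E\) of admissible functions with the following property. For \(\phi\) in its orthant, \(x\) has that type and \(f(x)=\phi\) if and only if*
\[
\phi_j=p_j(x,\phi_1,\dots,\phi_{j-1})\ \text{ for all }j,\qquad e(x,\phi)=0\ \text{ for all }e\in\mathcal E. \tag{S1}
\]

*Proof.* (a) We refine the cells along the tree. Products, quotients and roots of values with nonvanishing leading coefficients retain the stated form. For an input, a sum or a difference, expand in \(\lambda\). The coefficients are analytic on the current cell. Either all vanish identically, or there is a first that does not. In the latter case, remove its zero set, which is null, and pass to connected components. Every sign is then constant on each new cell.

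(b) Follow the path symbolically, writing \(\phi_j\) for the leading coefficient of \(v_j\). Inductively, all coefficients are admissible. For a reciprocal or root, this follows by expanding
\[
v_i^\alpha=\eta^{\alpha q_i}\phi_i^\alpha\,\big(1+\text{terms of positive order}\big)^\alpha,\qquad\alpha\in\{-1,\tfrac12\}.
\]
For each new value, put its coefficients below the prescribed order into \(\mathcal E\). Call the coefficient at that order \(p_j\), and replace it by \(\phi_j\) from then on. If the value is prescribed to be zero, put all its coefficients into \(\mathcal E\).

Conditions (S1) are clearly necessary. Conversely, if they hold, induction shows that the actual series at \(x\) equal the symbolic ones. They then have the prescribed orders and signs, so the same branches are taken. ∎

### S2.2 Gradients Have Low Rank

**Lemma S3**
*Let \(x\) lie in a cell, with \(A\succ0\). For all real coefficients \(z_j\), the matrix \(G=\sum_jz_j\nabla_Wf_j(x)\in\mathbb S^d\) has rank at most \(r(s)\).*

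*Proof.* The blocks of \(K\) are
\[
K_{11}=A,\qquad K_{21}=BA+\eta D,\qquad K_{22}=BAB^\top+\eta(BD^\top+DB^\top)+\eta^2W.
\]
Since \(n-d\ge4m\), we can define \(\Theta=[\,I_{2m}\ \ \mathrm iI_{2m}\ \ 0\,]A^{-1/2}\). It satisfies \(\Theta A\Theta^\top=0\) and has a right inverse \(\Theta^+\). Transposes here involve no conjugation. For variables \(X_1,X_2\in\mathbb C^{d\times m}\) and \(X_3\in\mathbb C^{m\times m}\), put
\[
X=[\,X_1\ X_2\,]\Theta,\qquad Y=\Theta^+\begin{pmatrix}0&X_3\\X_3^\top&0\end{pmatrix}(\Theta^+)^\top.
\]
Then \(XAX^\top=0\) and \(XYX^\top=X_1X_3X_2^\top+X_2X_3^\top X_1^\top\).

With \(\zeta=\eta^{1/3}\), define a perturbed point \(x'\) by
\[
A'=A+\zeta^2Y,\quad B'=B+\zeta^2X,\quad D'=D-\zeta XY,\quad W'=W+XYX^\top.
\]
We claim that, for fixed \(\eta\), all inputs of the tree are affine in \((X_1,X_2,X_3)\). This is clear for \(L\), \(L^{-1}\) and \(K_{11}\). In \(K_{21}\), the terms \(\pm\zeta^4XY\) cancel. The nonlinear parts of the three summands of \(K_{22}\) are
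\[
\begin{aligned}
&\zeta^4(XYB^\top+BYX^\top)+\zeta^6XYX^\top,\\
-&\zeta^4(XYB^\top+BYX^\top)-2\zeta^6XYX^\top,\\
&\zeta^6XYX^\top.
\end{aligned}
\]
These sum to zero, which proves the claim.

Now let \(F_\eta=\sum_jz_j\eta^{-q_j}v_j(x',\eta)\), using the extensions from Lemma S2(a). These extensions obey the arithmetic relations of the path by analytic continuation. For each small \(\eta\), Lemma S1 therefore bounds the rank of the trilinear part of \(F_\eta\) by \(12s\).

As \(\eta\to0\), uniformly for \((X_1,X_2,X_3)\) in a small complex ball,
\[
F_\eta\to\sum_jz_jf_j(\xi,W+XYX^\top).
\]
The Taylor coefficients converge as well. Hence the trilinear part of the limit, \(2\operatorname{tr}(GX_1X_3X_2^\top)\), has border rank at most \(12s\).

If \(G\) has rank \(\rho\), write \(G=HH^\top\) with \(H\in\mathbb C^{d\times\rho}\) of full column rank. In the variables \(H^\top X_1\), \(X_3\) and \(H^\top X_2\), the form is that of multiplying a \(\rho\times m\) by an \(m\times m\) matrix. Thus \(\mathsf R(m,\rho)\le12s\). ∎

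### S2.3 Proof of Theorem 1

By Fubini's theorem, for almost every \(\xi\) the cells cover almost every \(W\). Fix such a mask with \(A\succ0\) and suppress it in the notation. The slices of the cells have countably many connected components \(\mathcal O\subset\mathbb S^d\).

On each component, let \(\rho\le r(s)\) be the maximum rank of \(\sum_jz_j\nabla f_j(W)\) over \(z\) and \(W\). By analyticity, almost every \(z\) attains this maximum on an open subset \(\mathcal O'\subset\mathcal O\) of full measure. For each type, fix one \(z\) that works for all its components, and put \(G=\sum_jz_j\nabla f_j\).

Differentiating the recursion in (S1) shows that
\[
G(W)=Q(W,f(W))
\]
on the cells, for an admissible matrix-valued \(Q\) depending only on the type. We use this formula to define \(G\) at every point of that type.

**Step 1: The fibers are locally flat.** Suppose a differentiable curve of symmetric matrices of rank at most \(\rho\) passes through a matrix of rank \(\rho\), whose kernel has orthonormal basis \(N\). Its velocity \(\dot G\) there satisfies \(N^\top\dot GN=0\), as one sees by differentiating the vanishing Schur complement.

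Apply this at \(W\in\mathcal O'\), varying first \(z\) and then \(W\). We obtain
\[
N^\top(\nabla f_j)N=0,\qquad N^\top(\mathrm dG[H'])N=0\quad\text{for all }j\text{ and }H'\in\mathbb S^d.
\]
Let \(H=NSN^\top\) with \(S\in\mathbb S^{d-\rho}\). The first identity gives \(\mathrm df_j[H]=0\). Since \(\mathrm dG\) is a Hessian, the second gives
\[
\langle\mathrm dG[H],H'\rangle=\langle\mathrm dG[H'],H\rangle=0,
\]
so that \(\mathrm dG[H]=0\).

Let \(\Pi\) be the projector onto \(\ker G\), and follow the vector field \(\Pi H\Pi\) from \(W\). By the above, \(f\) and \(G\) are constant along the trajectory. Then \(\Pi\) is constant too, so the trajectory is a straight line. Hence \(f\) and \(G\) are constant near \(W\) on the affine space \(\{W+NSN^\top\}\).

**Step 2: The fibers are entire affine spaces.** Fix \(w_0\in\mathcal O'\). Choose the basis \(N(w)\) near \(w_0\) as an analytic function of \(G(w)\). Let \(\mathcal T\subset\mathcal O'\) be a small piece of the affine space through \(w_0\) orthogonal to \(\{N(w_0)SN(w_0)^\top\}\). We take it so small that it is transversal to \(\{N(w)SN(w)^\top\}\) for all \(w\in\mathcal T\). Define
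\[
\Psi(w,S)=w+N(w)SN(w)^\top.
\]
By Step 1, for small real \(S\), all \(j\) and all \(e\in\mathcal E\),
\[
\begin{aligned}
p_j\big(\Psi(w,S),f_1(w),\dots,f_{j-1}(w)\big)&=f_j(w),\\
e\big(\Psi(w,S),f(w)\big)&=0,\\
Q\big(\Psi(w,S),f(w)\big)&=G(w).
\end{aligned}\tag{S2}
\]
These identities are polynomial in \(S\), so they hold for all complex symmetric \(S\).

By Lemma S2(b), the type, \(f\) and \(G\) are constant on the whole real fiber \(\Psi(w,\mathbb S^{d-\rho})\). In particular, so is the limiting output. For any point \(W\) of the fiber, the fiber equals \(\{W':W'U=WU\}\), where \(U\) is an orthonormal basis of the range of \(G(W)\). Consequently, two such fibers that meet must coincide. Together with transversality, this shows that \(\Psi\) is injective on real arguments.

**Step 3: The Jacobian is constant along fibers.** Fix \(w\in\mathcal T\) and a *complex* symmetric \(S\). Suppose a complex tangent vector \((\dot w,\dot S)\) lies in the kernel of \(\mathrm d\Psi\) at \((w,S)\). Differentiating the first line of (S2) gives
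\[
\mathrm df_j[\dot w]=\sum_{i<j}(\partial_{\phi_i}p_j)\,\mathrm df_i[\dot w].
\]
By induction, \(\mathrm df[\dot w]=0\). The last line of (S2) then gives \(\mathrm dG[\dot w]=0\), and hence \(\mathrm dN[\dot w]=0\). It follows that \(\dot w+N\dot SN^\top=0\), and transversality forces \(\dot w=0\) and \(\dot S=0\).

Thus \(\det\mathrm d\Psi(w,S)\) is a polynomial in \(S\) with no complex zero. It is therefore a nonzero number \(J(w)\), independent of \(S\).

**Step 4: Conditional laws.** The images of the maps \(\Psi\) are open unions of fibers. Countably many of them cover all the sets \(\mathcal O'\), and hence almost all of \(\mathbb S^d\). Make them disjoint by deleting from each the fibers in earlier images. If \(W\) has density \(p\), then in each chart \((w,S)\) has density \(p(\Psi(w,S))|J(w)|\). Given \(w\), this is proportional to \(p\) on the fiber, as Definition 1 requires. ∎

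## S3 Testing the Degrees of Freedom

**Proposition S1**
*Let \(\nu\ge\max(d,4)\) and \(t\ge1\). For \(b\in\{0,1\}\), let \(\mu_b\) be the law of \(W=V/\nu\) with \(V\sim\mathrm{Wis}_d(\nu+bt)\), and let \(\mu_b(\mathcal W_b)\ge0.95\). Suppose an algorithm of cost \(s\) outputs \(b\) with probability at least \(2/3\) on (2) whenever \(W\in\mathcal W_b\) and \((\xi,\eta)\) lies in a fixed neighborhood of \((\xi_0,0)\), with \(\eta>0\). Then*
\[
r(s)\ge\frac{\nu}{16t^2}.
\]

*Proof.* Write \(r=r(s)\). We may assume \(r\le\nu/2\). Scaling preserves query partitions, so we can work with \(V\).

Take a query partition of rank at most \(r\), and let \(V\sim\mathrm{Wis}_d(u)\) with \(u\ge\nu\). On a fiber given by \(U\in\mathbb R^{d\times\rho}\), let \(\Sigma\) be the Schur complement of \(U^\top VU\). It is a translate of the free block of \(V\), and
\[
\det V=\det(U^\top VU)\det\Sigma,\qquad\operatorname{tr}V=\operatorname{tr}\Sigma+\text{const}.
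\]
By Definition 1, the conditional law of \(\Sigma\) is \(\mathrm{Wis}_{d-\rho}(u-\rho)\). The law of total variance and (W1) give
\[
\operatorname{Var}\mathbb E[\log\det V\mid\text{fiber}]
=\mathbb E\sum_{i<\rho}\operatorname{Var}\log\chi^2_{u-i}\le\frac{8r}\nu.
\]
For any measurable union of fibers \(\mathcal A\), differentiating the density and applying Cauchy–Schwarz yields
\[
\Big|\frac{\mathrm d}{\mathrm du}\mathbb P_u(\mathcal A)\Big|
=\tfrac12\big|\operatorname{Cov}\big(1_{\mathcal A},\mathbb E[\log\det V\mid\text{fiber}]\big)\big|\le\sqrt{r/\nu}.
\]
Hence \(|\mathbb P_{\nu+t}(\mathcal A)-\mathbb P_\nu(\mathcal A)|\le t\sqrt{r/\nu}\).

Now draw \(\xi\) uniformly from a small ball around \(\xi_0\), independently of \(W\) and of the random tree. For all small \(\eta\), the probabilities of output \(1\) under \(\mu_1\) and \(\mu_0\) differ by at least \(2\cdot0.95\cdot\frac23-1>\frac14\). By dominated convergence, the same holds for the limiting output.

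Conditionally on the tree and on almost every mask, Theorem 1 bounds this difference by \(t\sqrt{r/\nu}\). Averaging gives \(t\sqrt{r/\nu}\ge1/4\). ∎

We will combine this with a simple observation. Since \(n\le6m\), splitting into blocks gives \(\mathsf R(n,q)\le36\lceil q/r\rceil\mathsf R(m,r)\). Thus, for integers \(q\ge1\),
\[
r(s)\ge cq\quad\Longrightarrow\quad s\ge c'\,\mathsf R(n,q). \tag{S3}
\]
By (1), an additional cost of \(O(n)\) for turning an estimate into a test only changes \(c'\).

## S4 Main Theoretical Results and Proofs

In each proof, the sets \(\mathcal W_b\) are compact sets of positive definite matrices. Uniformly on them, as \((\xi,\eta)\to(\xi_0,0)\),
\[
M\to\operatorname{diag}(I,W),\quad
\eta L^{-1}\to\operatorname{diag}(0,I),\quad
\eta^2K^{-1}\to\operatorname{diag}(0,W^{-1}). \tag{S4}
\]
It therefore suffices to verify the promise and the separation of the two cases in this limit, with strict inequalities.

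### S4.1 The Log-Determinant

*Proof of Theorem 2.* Set
\[
d=m,\qquad\nu=\lceil100d/g^2\rceil,\qquad t=\lceil400\sqrt{\nu/\ell}\,\rceil,\qquad\delta=d/\sqrt{\nu\ell}.
\]
For large \(n\), we have \(t\le401\sqrt{\nu/\ell}\le\sqrt{\nu d}\le\nu\).

By (W2), under either law and with probability at least \(1-2e^{-d/2}\), the eigenvalues of \(W^{1/2}\) lie within \(2.5\sqrt{d/\nu}\le g/4\) of one. On this event \(\|W-I\|_2\le0.6g\), so the promise holds.

By (W1), for \(u\in[\nu,\nu+t]\),
\[
\frac{\mathrm d}{\mathrm du}\mathbb E_u\log\det V=\tfrac12\operatorname{Var}_u\log\det V\in\Big[\frac d{2\nu},\frac{4d}\nu\Big].
\]
The two means of \(\log\det W\) therefore differ by at least \(td/(2\nu)\ge200\delta\). By Chebyshev's inequality and \(\ell\le6d\), with probability at least \(0.99\) the variable \(\log\det W\) lies within \(10\sqrt{8d/\nu}\le70\delta\) of its mean. Let \(\mathcal W_b\) be the intersection of this event with \(\{\|W-I\|_2\le0.6g\}\).

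Since \(g^2\le101d/\nu\), the algorithm's tolerance is \(g\sqrt{n/\ell}\le25\delta\). As \(70+25<100\), comparing its output with the midpoint of the two means identifies \(b\). Proposition S1 gives \(r(s)\ge c\ell\), and (S3) completes the proof. ∎

*Proof of Corollary 1.* Take \(\ell=\min\{n,\lfloor g^2n/\varepsilon^2\rfloor\}\), so that \(\varepsilon\le g\sqrt{n/\ell}\). Subadditivity and (1) give \(\mathsf R(n,\ell)\ge n^\omega/\lceil n/\ell\rceil\). For an estimate of \(\det K\), divide by \(\det P=\eta^{2d}\) and exponentiate the constant threshold in the preceding test. ∎

*Proof of Corollary 2.* Theorem 2 and (1) give the lower bound. For the upper bound, let \(p\) be the Taylor polynomial of \(\log(1+x)\) of degree \(k=\lceil\log_2(4n)\rceil\), and put \(E=M-I\). Algorithm 1 has mean \(\operatorname{tr}p(E)\), and
\[
|\operatorname{tr}p(E)-\log\det M|\le2ng\,2^{-k}\le\tfrac12g\sqrt{n/\ell}.
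\]
Its variance is at most \(2\|p(E)\|_F^2/(96\ell)\le g^2n/(12\ell)\). By Chebyshev's inequality, it is within \(\frac12g\sqrt{n/\ell}\) of its mean with probability at least \(2/3\). ∎

### S4.2 The Derivative

*Proof of Theorem 3.* Let \(a_0\) be a large absolute integer, fixed below. Put
\[
a=a_0\ell,\qquad d=\lfloor c_1a\sqrt\kappa\rfloor,\qquad\nu=d+a.
\]
If the constant in the theorem is large enough in terms of \(a_0\) and \(c_1\), then \(a\le d\le m\). We will take \(t\le9a\).

By (W2) and Markov's inequality, under either law the spectrum of \(W\) lies in \([a^2/(C_1d^2),C_1]\) with probability at least \(0.99\). Here \(C_1\ge1\) does not depend on \(a_0\) or \(c_1\). With \(c_1=1/(2C_1)\), the condition number of \(\operatorname{diag}(I,W)\) is then at most \(\kappa/4\). We include this spectral condition in both sets \(\mathcal W_b\).

(a) Take \(t=a_0\). By (W3) and the inequalities of Chebyshev and Markov, with probability at least \(0.98\) under \(\mu_b\),
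\[
\Big|\operatorname{tr}V^{-1}-\frac d{a+bt-1}\Big|+\frac{\|V^{-1}\|_F}{\sqrt\ell}\le C_2\sqrt{a_0}\,\frac d{a^2},
\]
where \(C_2\) does not depend on \(a_0\). The two means differ by at least \(a_0d/(2a^2)\). For \(a_0>16C_2^2\), half of this gap exceeds the right-hand side.

Multiply the algorithm's output by \(\eta^2/\nu\), which is possible because \(\eta=L_{nn}\) is an input. By (S4), comparing the result with the midpoint of the means identifies \(b\). Proposition S1 gives
\[
r(s+2)\ge\frac d{16a_0^2}\ge c\,\ell\sqrt\kappa,
\]
and (S3) applies.

(b) Take \(\ell=1\), \(t=9a_0\) and \(y=e_n\). By (S4),
\[
(\eta^2/\nu)\,y^\top K^{-1}y\to(V^{-1})_{dd}.
\]
By (W1), for large \(a_0\) and with probability at least \(0.99\), the reciprocal of this limit is at most \(1.1a_0\) under \(\mu_0\) and at least \(9a_0\) under \(\mu_1\). Since \(9/1.1>4\), an estimate within a factor \(2\) identifies \(b\). Proposition S1 and (S3) conclude as before. ∎

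### S4.3 Hyperparameter Optimization

*Proof of Theorem 4.* Take \(d=m\), \(\nu=10^6d\) and \(t=\lceil C_3\sqrt{d/\ell}\,\rceil\), with \(C_3\) fixed below. As in Section S4.1, \(\|W-I\|_2\le0.01\) with probability at least \(0.99\) under either law. We include this condition in \(\mathcal W_b\).

Give the algorithm \(y=(0,\eta u)\), where \(u=\sqrt2\,\mathbf 1\in\mathbb R^d\), and \(\bar\theta=3\eta^2\). The promise holds by (S4). Write \(\theta=\eta^2\vartheta\). Then \(L^{-1}y=(0,u)\) and
\[
K+\theta I=L\big(M+\vartheta\,\eta^2L^{-1}L^{-\top}\big)L^\top.
\]
Up to a term independent of \(\vartheta\), the function \(2\mathcal L\) therefore converges uniformly on \([0,3]\) to
\[
h(\vartheta)=-u^\top(W+\vartheta I)^{-1}u-\log\det(W+\vartheta I).
\]
Close enough to the limit, a successful run yields \(\hat\vartheta\) with \(h(\hat\vartheta)\ge\max h-3/\ell\).

**A near-maximizer reveals a trace.** The function \(h/d\) is within \(0.031\) of \(-2/(1+\vartheta)-\log(1+\vartheta)\). Hence
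\[
h(1)\ge\max\{h(0),h(3)\}+d/10.
\]
Since \(|h'|\le3d\), the point \(\hat\vartheta\) is at distance at least \(1/40\) from both endpoints. Since also \(|h''|\le Cd\), near-optimality implies \(|h'(\hat\vartheta)|\le C\sqrt{d/\ell}\). With \(T(\vartheta)=\operatorname{tr}(W+\vartheta I)^{-1}\), this reads
\[
\Big|\,\|(W+\hat\vartheta I)^{-1}u\|_2^2-T(\hat\vartheta)\Big|\le C\sqrt{d/\ell}.
\]
A Neumann series computes the first term within \(1\) using \(O(\log n)\) products with \(W\). Each costs \(O(n^2)\), because \(W\) is a block of \(L^{-1}KL^{-\top}\). Since \(\ell\le6d\), we obtain \(T(\hat\vartheta)\) within \(C\sqrt{d/\ell}\).

**The trace reveals \(b\).** Write \(W=\Gamma\Gamma^\top/\nu\). For \(\vartheta\in[1/40,3]\) and \(j\in\{1,2\}\),
\[
\big\|\nabla_\Gamma\operatorname{tr}(W+\vartheta I)^{-j}\big\|_F^2=\frac{4j^2}\nu\operatorname{tr}\big(W(W+\vartheta I)^{-2j-2}\big)\le C.
\]
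The Gaussian Poincaré inequality thus bounds the variances of \(T\) and \(T'\) by a constant. Integrating in \(\vartheta\) gives \(\mathbb E\sup_{[1/40,3]}|T-\mathbb ET|\le C\). We add to \(\mathcal W_b\) the condition that this supremum is at most \(100C\).

Couple the two laws by \(W_1=W_0+\Gamma'\Gamma'^\top/\nu\), where \(\Gamma'\) has \(t\) independent standard Gaussian columns. By convexity,
\[
T_0(\vartheta)-T_1(\vartheta)\ge\operatorname{tr}\big((W_1+\vartheta I)^{-2}(W_1-W_0)\big)\ge0.
\]
With probability at least \(1/2\), we have both \(\|W_1\|_2\le2\) and \(\operatorname{tr}(W_1-W_0)\ge td/(2\nu)\). Hence \(\mathbb ET_0-\mathbb ET_1\ge ct\), uniformly in \(\vartheta\).

The midpoint of the two means is continuous in \(\vartheta\), so it can be approximated within \(1\) by a step function, using only sign tests. None of the error constants above depends on \(C_3\). For large \(C_3\), comparing our estimate of \(T(\hat\vartheta)\) with this threshold therefore identifies \(b\).

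The resulting test has cost \(s+Cn^2\log n\). Proposition S1 and (S3) give \(s+Cn^2\log n\ge c\,\mathsf R(n,\ell)\). ∎
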